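# A Robust Maximal Koopman-Invariant Subspace: Sharp Dimension-Free Retention for Nearly Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The span of a dictionary has a largest Koopman-invariant subspace, and existing pruning algorithms preserve it. This paper asks whether one accurate subspace can likewise capture all the *nearly* invariant ones. The answer depends on a computable distortion $\kappa$ of the data, which tends to zero under stationary ergodic sampling. If $\kappa\le c\epsilon$, we construct a subspace with invariance proximity at most $\epsilon$ that contains every subspace of proximity $\eta$ up to an error $C\eta\,\epsilon^{-3/2}$, simultaneously for all $\eta$. The constants $c,C$ are absolute, and the construction uses $O(1/\epsilon)$ matrix factorizations. The exponent $3/2$ is optimal. If a distortion of $12\epsilon\le 1/2$ is allowed, the best possible factor grows exponentially with the dictionary size. Tunable Symmetric Subspace Decomposition and principal-vector pruning can lose an exponential factor even when $\kappa=0$. Finally, for invertible measure-preserving systems and any fixed tolerance, the constructed subspaces approximate every square-integrable observable as first the data set and then the dictionary grow.

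*Keywords:* Koopman operator, Dynamic Mode Decomposition, invariance proximity, almost commuting matrices.

## 1. Introduction

A linear model of nonlinear dynamics is accurate when its space of observables is close to invariant under the Koopman operator. Exact invariance has a simple structure. Sums of invariant subspaces are invariant, so each dictionary has a maximal invariant subspace, and selecting it discards nothing that could have been modeled exactly.

This subspace often consists only of the constants. The useful content of a dictionary then lies in its nearly invariant subspaces, and for these the argument by sums fails. For instance, the lines close to one invariant line are all nearly invariant, yet together they span the whole dictionary. It is therefore unclear whether a single accurate model can keep all the content that can be modeled accurately. This paper determines when it can, and at what price.

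*Literature Review:* Extended Dynamic Mode Decomposition (EDMD) compresses the Koopman operator to the span of a dictionary (Williams et al., 2015). It converges as the data and the dictionary grow (Korda and Mezić, 2018), but its worst-case error on that span need not decrease. Haseli and Cortés (2022) compute the maximal invariant subspace. Their Tunable Symmetric Subspace Decomposition (T-SSD; Haseli and Cortés, 2021) is our starting point. It returns a subspace that meets a prescribed error bound and contains every exactly invariant subspace.

Later work develops the accuracy measure, now called invariance proximity (Haseli and Cortés, 2023), and other selection rules (Haseli and Cortés, 2025; Conradie et al., 2026; Chen et al., 2026). Closest to our question, Shah and Cortés (2026) bound how well principal-vector pruning retains an eigenfunction lying near the dictionary. We show that no such bound for these pruning rules can be uniform in the dictionary size. The mechanism resembles the known failures of staircase algorithms (Edelman and Ma, 2000).

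We also draw on the theory of almost commuting matrices. Lin (1997) proved that almost commuting Hermitian pairs are near commuting pairs, uniformly in the dimension. Davidson (1985) had reformulated that problem as the existence of certain almost invariant projections. Friis and Rørdam (1996) gave a short proof, Hastings (2009) gave a rate, and Kachkovskiy and Safarov (2016) obtained the optimal rate. Real versions are due to Loring and Sørensen (2014) and Herrera (2024).

*Statement of Contributions:* We measure the expressiveness of a subspace by its *retention constant*, which compares it with all other subspaces of the dictionary at once. We then give an algorithm, Retentive Subspace Decomposition (RSD). On all full-rank data it meets the tolerance $\epsilon$ and contains the maximal invariant subspace. When the distortion satisfies $\kappa\le c\epsilon$, its retention constant is $O(\epsilon^{-3/2})$, independently of the system, the dictionary and the number of samples (Theorem 6.1). To our knowledge, even the existence of such a subspace is new.

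Three lower bounds complement this result. No method improves the exponent $3/2$ (Theorem 7.1). The hypothesis on $\kappa$ is necessary up to the value of $c$ (Theorem 7.2). T-SSD and principal-vector pruning can have retention constant at least $\epsilon^{-N_d}/2$ on undistorted data with $N_d$ functions (Proposition 7.3).

Finally, for measure-preserving systems we bound the large-sample approximation error of the RSD subspace by that of the unpruned dictionary (Theorem 8.1). For invertible systems, a fixed accuracy requirement then costs no expressiveness in the limit of large dictionaries.

The constants $c$ and $C$ come from a compactness argument and are not explicit. The algorithm does not need their values.

## 2. Preliminaries

### 2.1 Notation

Norms are Euclidean or operator norms, and $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. Subspaces are complex. We call one *real* if it has a real basis. For a matrix $M$, we write $\overline M$ for the entrywise conjugate and $|M|=(M^*M)^{1/2}$. We also set $\operatorname{Re}M=(M+M^*)/2$, $\operatorname{Im}M=(M-M^*)/(2i)$ and $[M,M']=MM'-M'M$. The positive and negative parts of a Hermitian matrix are $M_\pm\ge0$. A *polar factor* of a square matrix $M$ is a unitary $W$ with $M=W|M|$. The singular value decomposition always provides one, and provides a real one if $M$ is real.

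The error with which $\mathcal S_2$ contains $\mathcal S_1$ is
$$\theta(\mathcal S_1,\mathcal S_2)=\|(I-P_{\mathcal S_2})P_{\mathcal S_1}\|.$$
We use the standard identity
$$\theta(\mathcal S_1,\mathcal S_2)=\theta(\mathcal S_2,\mathcal S_1)=\|P_{\mathcal S_1}-P_{\mathcal S_2}\|\quad\text{if }\dim\mathcal S_1=\dim\mathcal S_2<\infty. \tag{1}$$

### 2.2 Koopman Operator and Data

The Koopman operator of $x^+=T(x)$ is $\mathcal Kf=f\circ T$. Let the rows of $X,Y$ be $N$ snapshot pairs $y_i=T(x_i)$. Let $D$ be a dictionary of $N_d$ real functions, with evaluation matrices $D(X),D(Y)\in\mathbb R^{N\times N_d}$.

**Assumption 2.1** *(Full Rank):* Both $D(X)$ and $D(Y)$ have rank $N_d$. □

Evaluation at $X$ identifies $\operatorname{span}(D)$ with $\mathcal V=\operatorname{ran}D(X)\subseteq\mathbb C^N$. The Koopman operator becomes the injective map $D(X)w\mapsto D(Y)w$ on $\mathcal V$. Let $\sigma_-\le\sigma_+$ be its extreme singular values, and let $K$ be this map multiplied by $2/(\sigma_-+\sigma_+)$. The rescaling does not change the image of any subspace.

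**Definition 2.2** *(Distortion):* The distortion of the data is $\kappa=(\sigma_+-\sigma_-)/(\sigma_++\sigma_-)\in[0,1)$. □

We work in a real orthonormal basis of $\mathcal E=\mathcal V+K\mathcal V$, which has dimension at most $2N_d$. Extend the real isometry $K|K|^{-1}:\mathcal V\to\mathcal E$ to a real orthogonal matrix $U$ on $\mathcal E$. Then
$$\|Kv-Uv\|\le\kappa\|v\|,\qquad v\in\mathcal V. \tag{2}$$

**Remark 2.3** *(Stationary Data Have Small Distortion):* For stationary ergodic samples, the normalized Gram matrices of $D(X)$ and $D(Y)$ have the same limit. If this limit is nonsingular, then $\kappa\to0$. Samples from a non-invariant distribution can have large distortion. □

### 2.3 Invariance Proximity and Pruning

The *invariance proximity* of $\mathcal S\subseteq\mathcal V$ is
$$\iota(\mathcal S)=\|P_{\mathcal S}-P_{K\mathcal S}\|.$$
For real $\mathcal S$, this is the least $\epsilon$ for which $\mathcal S$ and $K\mathcal S$ are $\epsilon$-apart in the sense of Haseli and Cortés (2021). By (1), it equals $\max_{0\ne v\in\mathcal S}\operatorname{dist}(Kv,\mathcal S)/\|Kv\|$, the worst relative error of EDMD on $\mathcal S$. Since (2) gives $\theta(U\mathcal S,K\mathcal S)\le\kappa$, we have
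$$\iota(\mathcal S)\le\|[P_{\mathcal S},U]\|+\kappa. \tag{3}$$

Pruning algorithms start from $\mathcal V$ and shrink the current subspace $\mathcal S$ until $\iota(\mathcal S)\le\epsilon$. T-SSD replaces $\mathcal S$ by $\{v\in\mathcal S: v,Kv\in\mathcal W\}$, where $\mathcal W$ is the spectral subspace of $P_{\mathcal S}-P_{K\mathcal S}$ for $[-\epsilon,\epsilon]$. Principal-vector pruning considers the principal vectors of $\mathcal S$ whose angle to $K\mathcal S$ has sine above $\epsilon$. It passes to the orthogonal complement in $\mathcal S$ of the worst one, or of all of them.

## 3. Problem Statement

**Definition 3.1** *(Retention Constant):* For $\mathcal S_*\subseteq\mathcal V$, let $\operatorname{ret}(\mathcal S_*)$ be the least $R\ge0$ such that
$$\theta(\mathcal S,\mathcal S_*)\le R\,\iota(\mathcal S)\quad\text{for every subspace }\mathcal S\subseteq\mathcal V. \tag{4}$$
If there is no such $R$, set $\operatorname{ret}(\mathcal S_*)=\infty$. □

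The case $\iota(\mathcal S)=0$ of (4) is the guarantee of T-SSD that invariant subspaces are kept exactly. The full inequality makes this guarantee stable under perturbation. It also implies $\dim\mathcal S_*\ge\dim\mathcal S$ whenever $R\,\iota(\mathcal S)<1$.

**Problem 3.2** *(Robust Maximal Subspace):* Given $\epsilon\in(0,1]$, compute a real subspace $\mathcal S_*\subseteq\mathcal V$ such that

(a) $\iota(\mathcal S_*)\le\epsilon$;

(b) $\operatorname{ret}(\mathcal S_*)$ is bounded in terms of $\epsilon$ alone.

Determine the best such bound, and the distortions for which one exists. □

## 4. Fractional Subspaces Retain All Nearly Invariant Subspaces

We first relax the problem. A *fractional subspace* is a Hermitian matrix $F$ with $0\le F\le P_{\mathcal V}$. In view of (3), its accuracy is measured by $\|[F,U]\|$.

We build $F$ from the cost of keeping an observable in the dictionary for several steps. Fix $L\in\mathbb N$. For $0\le\ell\le L$ and $v\in\mathcal V$, let
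$$q_\ell(v)=L^2\min\Big\{\sum_{j=-\ell}^{\ell-1}\|v_{j+1}-Kv_j\|^2:\ v_{-\ell},\dots,v_\ell\in\mathcal V,\ v_0=v\Big\}.$$
Put $M=P_{\mathcal V}K$. Eliminating one variable at a time gives $q_\ell(v)=v^*Q_\ell v$ with $Q_\ell=L^2(Q_\ell^++Q_\ell^-)$, where $Q_0^\pm=0$ and, on $\mathcal V$,
$$Q_\ell^+=K^*K-M^*(I+Q_{\ell-1}^+)^{-1}M,\qquad Q_\ell^-=I-M(K^*K+Q_{\ell-1}^-)^{-1}M^*.$$
Let $F_\ell$ equal $(I+Q_\ell)^{-1}$ on $\mathcal V$ and $0$ on $\mathcal V^\perp$. Then
$$F=\frac1L\sum_{\ell=1}^LF_\ell \tag{5}$$
is a real fractional subspace.

**Proposition 4.1** *(Accuracy and Retention of $F$):* Suppose $\kappa L\le1/2$. Then

(a) $\|[F,U]\|\le 6/L+15\kappa$;

(b) for all $v_{-L},\dots,v_L\in\mathcal V$,
$$\|(I-F)v_0\|^2\le L^2\sum_{j=-L}^{L-1}\|v_{j+1}-Kv_j\|^2;$$

(c) $\|(I-F)P_{\mathcal S}\|\le\sqrt8\,L^{3/2}\,\iota(\mathcal S)$ for every $\mathcal S\subseteq\mathcal V$.

*Proof.* (a) Set $\beta=1/L+3\kappa$. We claim that
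$$U^{s}F_\ell U^{-s}\le F_{\ell-1}+5\beta I,\qquad s=\pm1,\quad 1\le\ell\le L. \tag{6}$$
This is trivial if $\beta>1$, so assume $\beta\le1$. For $w\in\mathcal E$,
$$w^*F_\ell w=\max_{v\in\mathcal V}\ \big(2\operatorname{Re}(w^*v)-\|v\|^2-q_\ell(v)\big). \tag{7}$$
Fix a unit vector $w$, and let $v=F_\ell U^{-s}w$ be the maximizer for $U^{-s}w$. It satisfies
$$\|v\|^2+q_\ell(v)=w^*U^sF_\ell U^{-s}w\le1.$$
Let $(v_j)$ attain $q_\ell(v)$. Then $\|v_1-Kv\|$ and $\|v-Kv_{-1}\|$ are at most $q_\ell(v)^{1/2}/L$. In particular, $\|v_{-1}\|\le\sqrt2/(1-\kappa)\le3$. By (2), $\|v_s-U^sv\|\le\beta$.

Shifting the sequence by $s$ shows that $q_{\ell-1}(v_s)\le q_\ell(v)$. Using $v_s$ as a trial vector in (7) for $F_{\ell-1}$, we get
$$w^*F_{\ell-1}w\ge2\operatorname{Re}(w^*U^sv)-\|v\|^2-q_\ell(v)-4\beta-\beta^2,$$
which proves (6).

Averaging (6) over $\ell$ gives $U^sFU^{-s}\le F+(1/L+5\beta)I$. The two signs together bound $UFU^*-F$ from above and below, and (a) follows.

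(b) On $\mathcal V$ we have $I-F_\ell\le Q_\ell\le Q_L$. Also $(I-F)^2\le I-F$. Hence $\|(I-F)v_0\|^2\le q_L(v_0)$.

(c) Let $v_0\in\mathcal S$ be a unit vector. Define $v_j\in\mathcal S$ by $v_{j+1}=P_{\mathcal S}Kv_j$ for $j\ge0$, and by $Kv_j=P_{K\mathcal S}v_{j+1}$ for $j<0$. By (1), the defect $\|v_{j+1}-Kv_j\|$ is at most $\iota(\mathcal S)\|Kv_j\|$ in the first case and $\iota(\mathcal S)\|v_{j+1}\|$ in the second. Both $K$ and its inverse have norm at most $(1-\kappa)^{-1}$, and $(1-\kappa)^{-L}\le2$. Each of the $2L$ defects is thus at most $2\iota(\mathcal S)$. Now apply (b). ∎

## 5. Fractional Subspaces Can Be Rounded

Thresholding the eigenvalues of $F$ gives no useful control of the commutator with $U$, because $F$ need not have a spectral gap. We therefore open a gap first, using perturbations that couple only nearby eigenvalues of $U$.

The result of this section is a form of Lin's theorem in Davidson's formulation, and we do not claim the underlying existence principle as new. We need a real projection, exact support constraints and an explicit procedure, so we give a full proof. The use of polar factors and of a quotient algebra follows Friis and Rørdam (1996). Describing locality by commutation with slowly varying functions is an idea from coarse geometry (Špakula and Tikuisis, 2019).

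### 5.1 The Rounding Algorithm

Let $U$ be real orthogonal, let $F$ be real symmetric with $0\le F\le I$, and let $m\in\mathbb N$. A partition of the unit circle into arcs, with corresponding spectral projections $E_k$ of $U$, defines the *pinching* $\Pi(M)=\sum_kE_kME_k$. Pinchings do not increase norms. Comparing $U$ with a matrix that is scalar on each block shows that
$$\Pi(M)=M\ \Longrightarrow\ \|[M,U]\|\le\omega\|M\|, \tag{8}$$
where $\omega$ is the largest arc length.

We use two pinchings.

- $\Pi_0$ cuts the circle at the $2m$ points where $\operatorname{Im}z^m=\pm1$. The cut points are assigned to adjacent arcs so that the partition is symmetric under conjugation.
- $\Pi_1$ cuts the circle at the $m$ points where $\operatorname{Im}z^m=-1$.

Let $t(e^{i\psi})=\sin(\psi/2)$ for $\psi\in(-\pi,\pi]$.

> **Algorithm 1: Round$(F,U,m)$**
>
> 1. $H\gets2F-I$, $\ \Sigma\gets\operatorname{Im}U^m$, $\ \chi\gets I-\Sigma^2$, $\ Z\gets H+i\Sigma$
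> 2. $W_0\gets$ a real polar factor of $\Pi_0(Z)$ with $\Pi_0(W_0)=W_0$
> 3. $W\gets$ a real polar factor of $Z+\chi W_0$, $\ A\gets\operatorname{Re}W$, $\ B\gets\operatorname{Im}W$
> 4. $\Omega\gets$ a polar factor of $\Pi_1(I+2iB_+W)$ with $\Pi_1(\Omega)=\Omega$
> 5. $\Theta\gets t(\Omega)$, $\ \Delta\gets\operatorname{Re}(\chi W_0)+\Theta+\overline\Theta$
> 6. $G\gets H+(I-H^2)\Delta(I-H^2)$
> 7. **return** the spectral projection $P$ of $G$ for $(0,\infty)$

The matrices $Z$, $\chi$ and $\Pi_0(Z)$ are real. Steps 2 and 4 are carried out block by block. In Step 2 we take real factors on the two arcs containing $\pm1$, and conjugate factors on conjugate arcs. Thus $G$ and $P$ are real symmetric.

### 5.2 Properties of the Rounding Algorithm

**Lemma 5.1** *(The Gap Opens):* There is an absolute constant $\tau\in(0,1/100]$ such that $m\|[F,U]\|\le\tau$ implies $G^2\ge I/9$, for every admissible choice of polar factors.

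*Proof.* Suppose not. Then there is a sequence of runs, indexed by $\nu$ and of arbitrary dimensions, with $m_\nu\|[F_\nu,U_\nu]\|\to0$ and $G_\nu^2\not\ge I/9$.

Let $\mathcal Q$ be the $C^*$-algebra of bounded sequences of matrices of these dimensions, modulo sequences tending to zero in norm. We use the letters of Algorithm 1 for their classes in $\mathcal Q$. The pinchings and entrywise conjugation act on $\mathcal Q$, and the quotient map respects continuous functional calculus. It suffices to prove $G^2\ge I/4$ in $\mathcal Q$, since then $\|(I/4-G_\nu^2)_+\|\to0$.

Call a sequence of functions $f_\nu$ on the circle *slow* if it is uniformly bounded and $\operatorname{Lip}(f_\nu)=O(m_\nu)$ with respect to arc length. Let $\mathcal L\subseteq\mathcal Q$ be the commutant of all classes $(f_\nu(U_\nu))$ with $(f_\nu)$ slow. It is a unital $C^*$-algebra. It contains $\Sigma$, and its elements commute with $\Sigma$.

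*Step 1: $H\in\mathcal L$.* In this step we work with matrices and suppress $\nu$. Fix $k\in\mathbb N$. Pinch $H$ along $2km$ equal arcs of length $\omega=\pi/(km)$, and let $\widetilde H$ be the average over all rotations of this partition.

In an eigenbasis of $U$, this multiplies each entry of $H$ by $(1-|\psi|/\omega)_+$, where $\psi\in[-\pi,\pi]$ is the angle between the two eigenvalues. The Fourier coefficients $\gamma_j$ of this function are nonnegative and sum to one, and $\gamma_j=(1-\cos j\omega)/(\pi\omega j^2)$ for $j\neq0$. Hence $\widetilde H=\sum_j\gamma_jU^jHU^{-j}$. Splitting the sum at $|j|=k^2m$ gives
$$\|H-\widetilde H\|\le\sum_j\gamma_j\min\{|j|\,\|[H,U]\|,\,2\}\le k^2m\|[H,U]\|+1/k.$$
As in (8), $\|[\widetilde H,f(U)]\|\le\omega\operatorname{Lip}(f)$. For a slow sequence we therefore have $\limsup_\nu\|[H,f(U)]\|=O(1/k)$. Let $k\to\infty$.

*Step 2: pinching acts only at the cuts.* Let $\Pi\in\{\Pi_0,\Pi_1\}$. Let $g$ be Lipschitz on $[-1,1]$, with $g(\operatorname{Im}z^m)=0$ at the cut points of $\Pi$. We claim that
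$$g(\Sigma)\Pi(M)=g(\Sigma)M,\qquad M\in\mathcal L. \tag{9}$$
Let $s_\nu$ be any function equal to $1$ or $-1$ on each arc. The functions $s_\nu(z)g(\operatorname{Im}z^{m_\nu})$ form a slow sequence, so
$$g(\Sigma)s(U)Ms(U)=Mg(\Sigma)s(U)^2=g(\Sigma)M.$$
This holds for every sequence of sign choices. The corresponding matrix errors therefore tend to zero uniformly over the signs. The average of $s(U)Ms(U)$ over the signs is $\Pi(M)$, which proves (9).

*Step 3: $W$ is a phase of $Z$.* Put $H_0=\Pi_0(H)$ and $Z_0=\Pi_0(Z)=H_0+i\Sigma$. Since $[H_0,\Sigma]=\Pi_0([H,\Sigma])=0$, the element $Z_0$ is normal. From $Z_0=W_0|Z_0|$ we obtain $W_0|Z_0|^2W_0^*=Z_0Z_0^*=|Z_0|^2$. Thus $W_0$ commutes with $|Z_0|$, hence with $Z_0$ and $Z_0^*$, and hence with $H_0$ and $\Sigma$.

Next we show that $W_0\in\mathcal L$. On each arc of $\Pi_0$, the argument of $z$ has the form $(k\pi\pm\arcsin\operatorname{Im}z^m)/m$. On that arc, each function of a given slow sequence therefore equals $h(\operatorname{Im}z^m)$. Here $h$ belongs to a bounded equicontinuous family on $[-1,1]$ that depends on neither $\nu$ nor the arc. Given $\gamma>0$, finitely many polynomials $p$ approximate all members of this family within $\gamma$. Since $W_{0,\nu}$ is block diagonal,
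$$\|[W_{0,\nu},f_\nu(U_\nu)]\|\le2\gamma+\max_p\|[W_{0,\nu},p(\Sigma_\nu)]\|=2\gamma+o(1).$$
Hence $W_0\in\mathcal L$.

By (9), $\chi H_0=\chi H$. It follows that the normal element $\Upsilon=\chi W_0$ commutes with $H$ and $\Sigma$. So $I,H,\Sigma,\Upsilon$ generate a commutative $C^*$-algebra $\mathcal A\subseteq\mathcal L$, whose elements we view as continuous functions.

We have $|\Upsilon|=\chi$. Moreover, $\chi Z_0=\chi Z$ gives $\chi|Z_0|=\chi|Z|$, and so
$$\Upsilon|Z|=\chi W_0|Z_0|=\chi Z=|\Upsilon|Z.$$
At each point, $\Upsilon$ and $Z$ thus lie on a common ray, and $|Z+\Upsilon|=|Z|+\chi\ge|\Sigma|+1-\Sigma^2\ge1$. Consequently $W=(Z+\Upsilon)|Z+\Upsilon|^{-1}$ belongs to $\mathcal A$, and
$$H=A|Z|,\qquad\Sigma=B|Z|,\qquad\operatorname{Re}\Upsilon=\chi A,\qquad A^2+B^2=I. \tag{10}$$

*Step 4: the term $\Theta+\overline\Theta$.* By (10), $B_+$ vanishes wherever $\Sigma<0$. So $g(\Sigma)B_+=B_+$ for $g(\sigma)=\min\{1,1+\sigma\}$. By (9),
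$$\Pi_1(B_+W)=g(\Sigma)\Pi_1(B_+W)=B_+W.$$
The function $I+2iB_+W$ equals $W^2$ where $B\ge0$ and equals $1$ elsewhere. It is thus unitary, and so it equals its polar factor $\Omega$. Therefore
$$\tfrac12|I-\Omega|=B_+,\qquad\tfrac12\operatorname{Im}\Omega=AB_+.$$

Write $t(z)=\zeta(z)|1-z|/2$, where $\zeta(z)=\pm1$ and $\zeta(z)\operatorname{Im}z=|\operatorname{Im}z|$. Let $\zeta$ also denote the class of $(\zeta(\Omega_\nu))$. It is a self-adjoint unitary commuting with $\Omega$. Then
$$\Theta=\zeta B_+=B_+\zeta,\qquad\Theta^2=B_+^2,\qquad\Theta A=\tfrac12\zeta\operatorname{Im}\Omega=|A|B_+.$$
Since $W$ is real, conjugation fixes $A$ and exchanges $B_+$ and $B_-$. Thus $\overline\Theta^{\,2}=B_-^2$, $\overline\Theta A=|A|B_-$ and $\Theta\overline\Theta=\zeta B_+B_-\overline\zeta=0$. The self-adjoint element $J=\Theta+\overline\Theta$ therefore satisfies
$$J^2=B^2,\qquad JA=AJ=|A||B|. \tag{11}$$

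*Step 5: the gap.* We have $\Delta=\chi A+J$. Put $d=\chi|A|+|B|\in\mathcal A$. By (10) and (11),
$$\Delta^2=\chi^2A^2+\chi(AJ)+(JA)\chi+J^2=d^2,\qquad\Delta H=(\chi A^2+JA)|Z|=d|H|.$$
The last element is self-adjoint, so $\Delta$ commutes with $H$. It follows that
$$G^2=\big(|H|+(I-H^2)^2d\big)^2.$$
Where $\Sigma^2\ge1/2$, the bound $|Z|\le\sqrt2$ gives $|B|\ge1/2$. Elsewhere $\chi\ge1/2$, and $|A|+|B|\ge1$. So $d\ge1/2$ everywhere. Finally, $|h|+(1-h^2)^2/2\ge1/2$ for $|h|\le1$. Hence $G^2\ge I/4$. ∎

**Theorem 5.2** *(Dimension-Free Rounding):* The output $P$ of Algorithm 1 satisfies

(a) $\|Pv\|\le14\|Fv\|$ and $\|(I-P)v\|\le14\|(I-F)v\|$ for all $v$;

(b) $\|[P,U]\|\le24/m$ whenever $m\|[F,U]\|\le\tau$.

*Proof.* (a) We have $\|\Delta\|\le3$ and $0\le I-H^2=4F(I-F)\le I$. Hence
$$\|(G+I)v\|\le14\|Fv\|,\qquad\|(G-I)v\|\le14\|(I-F)v\|.$$
By the definition of $P$, the left-hand sides are at least $\|Pv\|$ and $\|(I-P)v\|$, respectively.

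(b) Since $U$ is real, $\|[\overline\Theta,U]\|=\|[\Theta,U]\|$. So (8) gives $\|[\Delta,U]\|\le5\pi/m$. By the product rule,
$$\|[G,U]\|\le13\|[H,U]\|+5\pi/m\le16/m.$$
Let $G'\ge1/3$ and $G''\le-1/3$ be the restrictions of $G$ to $\operatorname{ran}P$ and $\ker P$, as given by Lemma 5.1. The block $\Xi=PU(I-P)$ solves $G'\Xi-\Xi G''=P[G,U](I-P)$. Therefore
$$\Xi=\int_0^\infty e^{-sG'}P[G,U](I-P)e^{sG''}\,ds,$$
and $\|\Xi\|\le\frac32\|[G,U]\|$. The same bound holds for $(I-P)UP$. The norm of $[P,U]$ is the larger of the norms of these two blocks. ∎

## 6. Retentive Subspace Decomposition

### 6.1 The RSD Algorithm

[*Informal description:*] The algorithm rounds the fractional subspace (5) for longer and longer horizons, and stops when the result meets the tolerance. If the distortion ends this search first, it returns a subspace obtained from an observability Gramian.

To define the latter, let $O\ge0$ be the real operator on $\mathcal V$ given by
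$$\|Ov\|^2=\sum_{j\ge0}16^{-j}\|(K-M)M^jv\|^2. \tag{12}$$
Put $r=\epsilon(1-\kappa)/5$. At least one of the $N_d+1$ intervals $(r^{k+1},r^k]$, $0\le k\le N_d$, contains no eigenvalue of $O$. For such a $k$, let $\mathcal S_{\rm gap}$ be the spectral subspace of $O$ for $[0,r^{k+1}]$.

> **Algorithm 2: RSD$(D(X),D(Y),\epsilon)$**
>
> 1. Compute $K,\kappa,U$, and set $m\gets\lceil48/\epsilon\rceil$, $\ L\gets1$
> 2. **while** $\kappa L\le1/2$ **do**
> 3. &emsp; compute $F$ from (5), and set $\mathcal S_*\gets\operatorname{ran}\operatorname{Round}(F,U,m)$
> 4. &emsp; **if** $\iota(\mathcal S_*)\le\epsilon$ **then return** $\mathcal S_*$ **else** $L\gets2L$
> 5. **return** $\mathcal S_*\gets\mathcal S_{\rm gap}$

### 6.2 RSD Finds a Robust Maximal Subspace

Set $c=\tau/2400$ and $C=40(2c)^{-3/2}$.

**Theorem 6.1** *(Robust Maximal Subspace):* Under Assumption 2.1, for every $\epsilon\in(0,1]$, RSD returns a real subspace $\mathcal S_*\subseteq\mathcal V$ with $\iota(\mathcal S_*)\le\epsilon$. Moreover:

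(a) if $\kappa\le c\epsilon$, then RSD returns at Step 4, and
$$\theta(\mathcal S,\mathcal S_*)\le C\,\frac{\iota(\mathcal S)}{\epsilon^{3/2}}\qquad\text{for every subspace }\mathcal S\subseteq\mathcal V;$$

(b) for any $\kappa$,
$$\operatorname{ret}(\mathcal S_*)\le\max\Big\{C\epsilon^{-3/2},\ 7\Big(\frac5{\epsilon(1-\kappa)}\Big)^{N_d}\Big\}.$$

In particular, $\mathcal S_*$ always contains the maximal Koopman-invariant subspace.

*Proof.* Since $F$ vanishes on $\mathcal V^\perp$, Theorem 5.2(a) shows that each subspace formed in Step 3 lies in $\mathcal V$. Together with Proposition 4.1(c), it also shows that this subspace satisfies
$$\operatorname{ret}(\mathcal S_*)\le14\sqrt8\,L^{3/2}\le40L^{3/2}. \tag{13}$$

(a) Let $L_*$ be the least power of two with $L_*\ge600/(\tau\epsilon)$. Then $L_*\le1/(2c\epsilon)$, so $\kappa L_*\le1/2$. The loop therefore reaches $L_*$ unless it returns earlier. At $L=L_*$, Proposition 4.1(a) and $m\le49/\epsilon$ give
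$$m\|[F,U]\|\le49\Big(\frac1{100}+\frac{15}{2400}\Big)\tau\le\tau.$$
By (3) and Theorem 5.2(b), $\iota(\mathcal S_*)\le24/m+\kappa\le\epsilon$. So RSD returns at Step 4 with $L\le1/(2c\epsilon)$, and (13) proves the claim.

(b) By (a), we may assume $\kappa>c\epsilon$. The loop then visits only horizons $L\le1/(2c\epsilon)$, so (13) covers a return at Step 4. It remains to treat $\mathcal S_{\rm gap}$.

Since $\|M\|\le2$ and $\|K-M\|\le2$, definition (12) gives $\|O\|\le3$ and
$$\|Ov\|^2=\|(K-M)v\|^2+\|OMv\|^2/16. \tag{14}$$
By the choice of $k$, $\operatorname{dist}(w,\mathcal S_{\rm gap})\le r^{-k}\|Ow\|$ for $w\in\mathcal V$. For a unit vector $v\in\mathcal S_{\rm gap}$, (14) yields
$$\operatorname{dist}(Kv,\mathcal S_{\rm gap})\le\|Ov\|+4r^{-k}\|Ov\|\le5r\le\epsilon\|Kv\|.$$
Hence $\iota(\mathcal S_{\rm gap})\le\epsilon$.

Now let $\mathcal S\subseteq\mathcal V$, $\eta=\iota(\mathcal S)$ and $s=\|OP_{\mathcal S}\|$. For a unit vector $v\in\mathcal S$, both $\|(K-M)v\|$ and $\|Mv-P_{\mathcal S}Kv\|$ are at most $2\eta$. By (14), $s\le2\eta+(2s+6\eta)/4$, that is, $s\le7\eta$. Thus $\theta(\mathcal S,\mathcal S_{\rm gap})\le7r^{-N_d}\eta$. ∎

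**Remark 6.2** *(Computational Complexity of RSD):* Assume exact arithmetic, and count each matrix factorization at cubic cost. Passing to a basis of $\mathcal E$ costs $O(NN_d^2)$. One pass of the loop costs $O(LN_d^3)$, and the horizons double up to at most $1/(2c\epsilon)$. Step 5 requires one discrete Lyapunov equation. The total is $O(NN_d^2+N_d^3/\epsilon)$. □

## 7. The Guarantees of RSD Are Sharp

Each example below is specified by a real map on a real subspace $\mathcal V\subseteq\mathbb C^N$. Every such injective map arises from data. Extend it to a real matrix $\widehat K$, and let $V_0$ be a real basis matrix of $\mathcal V$. The system $x^+=\widehat K^Tx$, with $X=I_N$ and $D(x)=x^TV_0$, has $D(X)=V_0$ and $D(Y)=\widehat KV_0$. We omit the normalization of $K$, which does not affect $\iota$.

### 7.1 The Exponent 3/2 Is Optimal

**Theorem 7.1** *(Lower Bound for Every Method):* Let $0<\epsilon\le1/4$ and $N_d\ge1/(4\epsilon)$. There are data with $\kappa=0$ for which every $\mathcal S_*\subseteq\mathcal V$ with $\iota(\mathcal S_*)\le\epsilon$ satisfies $\operatorname{ret}(\mathcal S_*)\ge\epsilon^{-3/2}/14$.

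*Proof.* Put $n=N_d$ and $\alpha=4\epsilon$. On $\mathcal V=\operatorname{span}\{e_1,\dots,e_n\}\subset\mathbb C^{n+1}$, define the isometry
$$Ke_j=e_{j+1}\quad(j<n),\qquad Ke_n=\sqrt{1-\alpha^2}\,e_1+\alpha e_{n+1}.$$
It differs from the cyclic shift of $\mathcal V$ only at $e_n$, by a vector of norm at most $\sqrt2\alpha$. The cyclic shift has an orthonormal eigenbasis $u_1,\dots,u_n$ with entries of modulus $n^{-1/2}$. Hence $\iota(\operatorname{span}\{u_k\})^2\le32\epsilon^2/n$ for all $k$.

Let $P=P_{\mathcal S_*}$. For $v\in\mathcal S_*$ we have $\alpha|e_n^*v|=\operatorname{dist}(Kv,\mathcal V)\le\epsilon\|v\|$, so $\|Pe_n\|\le1/4$. For $j<n$,
$$\|Pe_j\|=\|P_{K\mathcal S_*}e_{j+1}\|\le\|Pe_{j+1}\|+\epsilon.$$
Thus $\|Pe_j\|\le1/2$ for at least $1/(4\epsilon)$ indices $j\le n$, and
$$\sum_{k=1}^n\|(I-P)u_k\|^2=\sum_{j=1}^n\|(I-P)e_j\|^2\ge\frac3{16\epsilon}.$$
The left-hand side is at most $32\epsilon^2\operatorname{ret}(\mathcal S_*)^2$. Since $3/512>1/14^2$, the result follows. ∎

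### 7.2 Small Distortion Is Necessary

The next proof adapts the argument of Halmos (1968) that the unilateral shift is not quasitriangular.

**Theorem 7.2** *(Exponential Lower Bound Under Distortion):* Let $0<12\epsilon\le\kappa_0\le1/2$ and let $N_d$ be even. There are data with $\kappa\le\kappa_0$ for which every $\mathcal S_*\subseteq\mathcal V$ with $\iota(\mathcal S_*)\le\epsilon$ satisfies
$$\operatorname{ret}(\mathcal S_*)\ge\frac1{10}\Big(\frac{\kappa_0}{6\epsilon}\Big)^{N_d/2}.$$

*Proof.* Put $k=N_d/2$ and $r=6\epsilon/\kappa_0\le1/2$. Take real orthonormal vectors $e_1,\dots,e_k,f_1,\dots,f_{k+1}$, and set $e_{k+1}=0$ and $\Lambda f_j=f_{j+1}$. On $\mathcal V=\operatorname{span}\{e_j,f_j:j\le k\}$, define
$$Ke_j=e_j+\kappa_0e_{j+1},\qquad Kf_j=f_j+6\epsilon f_{j+1}.$$
Then $\|Kv-v\|\le\kappa_0\|v\|$, so $\kappa\le\kappa_0$.

The subspace $\mathcal S_1=\operatorname{span}\{e_j\}$ is invariant. Let $\mathcal S_2$ be spanned by the orthogonal vectors $s_j=e_j+r^{j-1}f_j$, $j\le k$. They satisfy $Ks_j=s_j+\kappa_0s_{j+1}$ for $j<k$, and $Ks_k=s_k+\kappa_0r^kf_{k+1}$. Hence $\iota(\mathcal S_2)\le\kappa_0r^k/(1-\kappa_0)\le r^k$. It suffices to rule out that $\theta(\mathcal S_1,\mathcal S_*)$ and $\theta(\mathcal S_2,\mathcal S_*)$ are both at most $1/10$.

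Suppose they are. Let $\mathcal S'=\mathcal S_*\cap\mathcal S_1^\perp\subseteq\operatorname{span}\{f_1,\dots,f_k\}$. Then $\mathcal S_*$ is the orthogonal sum of $\mathcal S'$ and $\mathcal S''=P_{\mathcal S_*}\mathcal S_1$. By (1), $\|P_{\mathcal S''}-P_{\mathcal S_1}\|\le1/10$. Therefore
$$\operatorname{dist}(w,\mathcal S')\le\operatorname{dist}(w,\mathcal S_*)+\|w\|/10\qquad\text{for }w\perp\mathcal S_1. \tag{15}$$

For a unit vector $v\in\mathcal S'$, we have $Kv=v+6\epsilon\Lambda v$ and $\|Kv\|\le3/2$. So $\operatorname{dist}(\Lambda v,\mathcal S_*)\le1/4$. Since $\Lambda$ is an isometry, (15) and (1) give $\|P_{\Lambda\mathcal S'}-P_{\mathcal S'}\|\le0.35$. As $f_1\perp\Lambda\mathcal S'$, we get $\|P_{\mathcal S'}f_1\|\le0.35$.

On the other hand, $f_1=s_1-e_1$, so (15) gives $\operatorname{dist}(f_1,\mathcal S')\le(\sqrt2+2)/10<0.35$. These two bounds contradict $\|f_1\|=1$. ∎

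### 7.3 Pruning Can Lose Exponentially Accurate Eigenfunctions

The next example uses the Szegő recursion with constant coefficients, that is, the Geronimus polynomials (see Simon, 2005).

**Proposition 7.3** *(Exponential Loss Without Distortion):* For every $\epsilon\in(0,1)$ and $N_d\in\mathbb N$, there are data with $\kappa=0$ and a Koopman eigenfunction of unit norm within distance $\epsilon^{N_d}$ of $\mathcal V$, on which T-SSD and principal-vector pruning return $\{0\}$. The retention constant of this output is at least $\epsilon^{-N_d}/2$.

*Proof.* Put $n=N_d$. Choose $b\in(\epsilon,1)$ so close to $\epsilon$ that, with $a=\sqrt{1-b^2}$,
$$q:=\frac b{1+a}=\frac{1-a}b\le\epsilon.$$
On the standard basis $e_0,\dots,e_n$, set $g_0=e_0$ and
$$Ue_j=ag_j+be_{j+1},\quad g_{j+1}=bg_j-ae_{j+1}\quad(j<n),\qquad Ue_n=g_n.$$
Let $\mathcal E_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$. By induction, $Ue_0,\dots,Ue_{j-1},g_j$ form an orthonormal basis of $\mathcal E_{j+1}$. So $U$ is orthogonal. Take $\mathcal V=\mathcal E_n$ and $\widehat K=U$.

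The vectors $v_k=\sum_{j<k}q^je_j$ satisfy $Uv_k=v_k+q^k(e_k-g_k)$ for $k\le n$. This follows by induction from the identity $(a-1)g_k+be_{k+1}=q(e_{k+1}-g_{k+1})$. Hence $U$ fixes $v_n+q^ne_n$, which gives the eigenfunction after normalization. Also $\iota(\operatorname{span}\{v_n\})\le2q^n$, which gives the bound on $\operatorname{ret}(\{0\})$.

It remains to run the algorithms. For $1\le j\le n$, the subspaces $\mathcal E_j$ and $U\mathcal E_j$ are hyperplanes of $\mathcal E_{j+1}$ with normals $e_j$ and $g_j$, and $e_j^*g_j=-a$. They therefore have exactly one nonzero principal angle, and its sine is $b>\epsilon$.

The vectors $f_k=U^ke_0$, $0\le k\le n$, are linearly independent, and the first $j$ of them span $\mathcal E_j$. So the same statement on angles holds for $\mathcal S$ and $U\mathcal S$ whenever
$$\mathcal S=U^k\mathcal E_j=\operatorname{span}\{f_k,\dots,f_{k+j-1}\},\qquad j\ge1,\quad k+j\le n.$$
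Principal-vector pruning replaces this $\mathcal S$ by $\mathcal S\cap U\mathcal S$, which deletes $f_k$. T-SSD replaces it by $\mathcal S\cap U\mathcal S\cap U^{-1}\mathcal S$, which deletes $f_k$ and $f_{k+j-1}$. Each result is either $\{0\}$ or of the same form. Starting from $\mathcal V$, the algorithms thus end at $\{0\}$. ∎

On the same data, Theorem 6.1 shows that RSD keeps the eigenfunction up to an error $O(\epsilon^{N_d-3/2})$.

## 8. RSD Converges as the Dictionary Grows

Let $T$ preserve a probability measure $\mu$, so that $\mathcal K$ is an isometry of $L^2(\mu)$. Its restriction to $\mathcal H_u=\bigcap_{j\ge0}\mathcal K^jL^2(\mu)$ is unitary. This space contains all eigenfunctions, and it equals $L^2(\mu)$ when $T$ is invertible. We write $\operatorname{dist}_\mu$ and $\iota_\mu$ for distance and invariance proximity in $L^2(\mu)$.

**Theorem 8.1** *(Approximation Power of the RSD Subspace):* Let $D$ be linearly independent in $L^2(\mu)$, and let $\epsilon\in(0,1]$. Suppose that the $x_i$ are independent with law $\mu$, or that $T$ is ergodic and they form an orbit whose initial point has law $\mu$. Let $\mathcal S_N\subseteq\operatorname{span}(D)$ be the RSD output from $N$ snapshots. Almost surely,

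(a) $\limsup_N\iota_\mu(\mathcal S_N)\le\epsilon$;

(b) for every $f\in\mathcal H_u$,
$$\limsup_N\operatorname{dist}_\mu(f,\mathcal S_N)\le\frac{C+1}{\epsilon^{3/2}}\ \max_{|j|\le1/(2c\epsilon)}\operatorname{dist}_\mu\big(\mathcal K^jf,\operatorname{span}(D)\big).$$

*Proof.* Almost surely, the empirical Gram matrix of $(D,D\circ T)$ converges to its $L^2(\mu)$ counterpart. Almost surely, the linear relations among these functions that hold $\mu$-almost everywhere also hold at every sample. Hence evaluation at the samples, scaled by $N^{-1/2}$, preserves norms on $\operatorname{span}(D)+\mathcal K\operatorname{span}(D)$ up to a uniform factor $1+o(1)$. It follows that Assumption 2.1 eventually holds, that $\sigma_\pm\to1$ and $\kappa\to0$, and that (a) holds.

For large $N$, Theorem 6.1(a) applies, and RSD returns at Step 4 with some $L\le1/(2c\epsilon)$. Let $\sigma$ be the maximum in (b). Let $f_j$ be the $L^2(\mu)$-projection of $\mathcal K^jf$ onto $\operatorname{span}(D)$. Then $\|f_{j+1}-\mathcal Kf_j\|\le2\sigma$ for $-L\le j<L$. Proposition 4.1(b) and Theorem 5.2(a) give
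$$\operatorname{dist}_\mu(f_0,\mathcal S_N)\le40L^{3/2}\sigma+o(1)\le C\epsilon^{-3/2}\sigma+o(1).$$
Adding $\|f-f_0\|\le\sigma$ proves (b). ∎

For an eigenfunction $f$, the maximum in (b) is just $\operatorname{dist}_\mu(f,\operatorname{span}(D))$. Every eigenfunction is thus approximated by the RSD subspace as well as by the full dictionary, up to a factor that depends only on $\epsilon$.

**Corollary 8.2** *(No Loss of Expressiveness in the Limit):* In the setting of Theorem 8.1, let $D_1,D_2,\dots$ have increasing spans with dense union in $L^2(\mu)$. Let $\mathcal S_{k,N}$ be the output for $D_k$ at a fixed tolerance $\epsilon$. Almost surely,
$$\lim_{k\to\infty}\limsup_{N\to\infty}\operatorname{dist}_\mu(f,\mathcal S_{k,N})=0\qquad\text{for every }f\in\mathcal H_u.$$
Conversely, if finite-dimensional subspaces $\mathcal S_k$ satisfy $\iota_\mu(\mathcal S_k)\to0$ and $\operatorname{dist}_\mu(f,\mathcal S_k)\to0$, then $f\in\mathcal H_u$.

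*Proof.* The maximum in Theorem 8.1(b) involves finitely many functions, which do not depend on $k$. It therefore tends to zero.

For the converse, $\|P_{\mathcal S}-P_{\mathcal K^j\mathcal S}\|\le j\,\iota_\mu(\mathcal S)$ because $\mathcal K$ is an isometry. Hence, for each $j$,
$$\operatorname{dist}_\mu(f,\mathcal K^jL^2(\mu))\le\operatorname{dist}_\mu(f,\mathcal S_k)+j\,\iota_\mu(\mathcal S_k)\|f\|\to0.\qquad∎$$

**Example 8.3** *(T-SSD Need Not Converge):* Let $T$ be a hyperbolic automorphism of the two-torus with Lebesgue measure. Let $D_k$ span the trigonometric polynomials of degree at most $k$, and use exact $L^2$ inner products. The Koopman operator permutes the Fourier modes, and only the constant mode has a finite orbit.

If $\mathcal S$ is spanned by Fourier modes, then $P_{\mathcal S}-P_{\mathcal K\mathcal S}$ is diagonal with entries $0$ and $\pm1$. For $\epsilon<1$, every T-SSD iterate is therefore spanned by modes, and the last one is exactly invariant. So T-SSD returns only the constants, for every $k$. By Corollary 8.2, the RSD subspaces at the same tolerance approximate all of $L^2$. □

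## 9. Conclusions

When the distortion of the data is at most a small multiple of the tolerance, the maximal Koopman-invariant subspace has a stable counterpart. One computable subspace meets the tolerance and retains all nearly invariant subspaces, and the best worst-case retention constant is of order $\epsilon^{-3/2}$. When the distortion is allowed to be a large multiple of the tolerance, no dimension-free bound exists.

Our analysis is in exact arithmetic, and we have not tested RSD numerically. Explicit values of $c$ and $C$ remain to be found. It is also open whether the subspaces for different tolerances can be chosen nested without losing the exponent $3/2$.

## References

Chen, S., Mezić, I., and Tang, S. (2026). Beyond invariant dictionary: Data-driven Koopman spectral recovery with filtered extended dynamic mode decomposition. arXiv:2608.02661.

Conradie, G., Boullé, N., Loiseau, J.-C., Brunton, S. L., and Colbrook, M. J. (2026). Trustworthy Koopman operator learning: Invariance diagnostics and error bounds. arXiv:2603.15091.

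Davidson, K. R. (1985). Almost commuting Hermitian matrices. *Math. Scand.*, 56.

Edelman, A., and Ma, Y. (2000). Staircase failures explained by orthogonal versal forms. *SIAM J. Matrix Anal. Appl.*, 21.

Friis, P., and Rørdam, M. (1996). Almost commuting self-adjoint matrices: A short proof of Huaxin Lin's theorem. *J. Reine Angew. Math.*, 479.

Halmos, P. R. (1968). Quasitriangular operators. *Acta Sci. Math. (Szeged)*, 29.

Haseli, M., and Cortés, J. (2021). Generalizing dynamic mode decomposition: Balancing accuracy and expressiveness in Koopman approximations. arXiv:2108.03712.

Haseli, M., and Cortés, J. (2022). Learning Koopman eigenfunctions and invariant subspaces from data: Symmetric subspace decomposition. *IEEE Trans. Automat. Control*, 67.

Haseli, M., and Cortés, J. (2023). Invariance proximity: Closed-form error bounds for finite-dimensional Koopman-based models. arXiv:2311.13033.

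Haseli, M., and Cortés, J. (2025). Recursive forward-backward EDMD: Guaranteed algebraic search for Koopman invariant subspaces. *IEEE Access*, 13.

Hastings, M. B. (2009). Making almost commuting matrices commute. *Comm. Math. Phys.*, 291.

Herrera, D. (2024). A projection characterization and symmetry bootstrap for elements of a von Neumann algebra that are nearby commuting elements. arXiv:2412.20795.

Kachkovskiy, I., and Safarov, Y. (2016). Distance to normal elements in $C^*$-algebras of real rank zero. *J. Amer. Math. Soc.*, 29.

Korda, M., and Mezić, I. (2018). On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.*, 28.

Lin, H. (1997). Almost commuting selfadjoint matrices and applications. *Fields Inst. Commun.*, 13.

Loring, T. A., and Sørensen, A. P. W. (2014). Almost commuting orthogonal matrices. *J. Math. Anal. Appl.*, 420.

Shah, D., and Cortés, J. (2026). Subspace pruning via principal vectors for accurate Koopman-based approximations. arXiv:2605.13135.

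Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle.* American Mathematical Society.

Špakula, J., and Tikuisis, A. (2019). Relative commutant pictures of Roe algebras. *Comm. Math. Phys.*, 365.

Williams, M. O., Kevrekidis, I. G., and Rowley, C. W. (2015). A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *J. Nonlinear Sci.*, 25.
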